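\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\mean}{\mathsf{m}_N}
\newcommand{\ph}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Alt}{Alt}

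\title{Smoothness of every order and exact Leibniz rules for expected values and solutions of nonconvex programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies expected optimal values and Aumann integrals of solution mappings for nonconvex programs that depend on a parameter and on finitely many random coefficients. The integrands have kinks and jumps, so the known pointwise coderivative Leibniz rules do not apply. We prove that integration can nevertheless create any prescribed number of derivatives. If a random polynomial of degree $k$ with a smooth density is added to the objective, then over an arbitrary compact feasible set the expected optimal value is of class $C^{k,1}$, and the expected solution mapping is single-valued and of class $C^{k-1,1}$. This order is sharp. The result extends to nonlinear noise under an interpolation condition at the optimal solutions. The same smoothness holds for parameter-dependent inequality constraints, without any constraint qualification, when the objective and the constraints are perturbed in degree $2k-1$. For fixed feasible sets we also obtain exact coderivative and second-order Leibniz rules. They add to the usual integral one surface integral, taken over the scenarios with two optimal solutions, and they yield a characterization of tilt stability.

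\medskip\noindent{\bf Keywords} Stochastic programming $\cdot$ Leibniz rules $\cdot$ Integral multifunctions $\cdot$ Maximum functions $\cdot$ Tilt stability

\noindent{\bf Mathematics Subject Classification} 49J53, 90C15, 90C31, 49J52
\end{abstract}

\section{Introduction}

Expectations of optimal values, and of functions of optimal solutions, are basic objects of {\em stochastic programming}; see \cite{sdr}. Their sensitivity analysis calls for rules to differentiate the {\em expected-integral functionals} and {\em multifunctions}
\begin{equation}\label{E}
\E_\ph(x):=\int\ph_t(x)\,d\mu,\qquad \E_\Phi(x):=\int\Phi_t(x)\,d\mu,
\end{equation}
where the second integral is taken in the sense of Aumann.

Mordukhovich and P\'erez-Aros \cite{mp} proved Leibniz rules that estimate the coderivatives of $\E_\Phi$ and the second-order subdifferentials of $\E_\ph$ by integrals of the same constructions for the integrands; see also \cite{mp2}. They single out {\em maximum functions}, and they name tilt stability and two-stage, probabilistic, and bilevel programs among the intended applications. For continuous distributions these applications meet an obstacle. The pointwise rules of \cite{mp} assume the integrable quasi-Lipschitzian property. On a nonatomic space this property means that almost all integrands are Lipschitz continuous on one ball, with an integrable modulus \cite[Theorem~4.8]{mp}. Thus the coderivative rules exclude solution mappings that jump, and the second-order rules exclude value functions with kinks. The rules are in fact false for such integrands. If $\ph_t(x)=|x-t|$ and $\mu$ has a continuous density $\rho$, then $\ph_t''(x)=0$ for a.e.\ $t$, whereas $\E_\ph''(x)=2\rho(x)$.

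In this example the integral is smoother than the integrand. Our goal is to determine how much smoothness integration creates and what the correct Leibniz rule is. When a change of $x$ can be compensated by a change of $t$, one simply moves the derivatives onto the density. Such compensation is usually impossible when finitely many random parameters face a continuum of alternatives. We consider the integrands
\begin{equation}\label{model}
\ph_t(x):=\max_{y\in Y}\big\{\psi(x,t,y)-c(y)\big\},\qquad \Phi_t(x):=h\big(x,t,S_t(x)\big),
\end{equation}
where $S_t(x)$ is the set of maximizers, $t\in\R^d$, and $d\mu=\rho\,dt$. The mappings $\psi$ and $h$ are smooth, but $Y$ is an {\em arbitrary compact set} and $c$ is an {\em arbitrary lower semicontinuous function}. No convexity, uniqueness of solutions, or second-order sufficient condition is assumed. There are three main results.

{\bf(A)} {\em Smoothness of sharp order} (Theorem~\ref{main}). Suppose that the constants and the functions $\partial\psi/\partial t_i$ can interpolate at any $k+1$ maximizers, counted with multiplicity, and that $\rho$ is sufficiently smooth. Then $\E_\ph$ is of class $C^{k,1}$ and $\E_\Phi$ is of class $C^{k-1,1}$. A random polynomial of degree $k$ in the objective always meets this condition, and in general it gives no further derivative.

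{\bf(B)} {\em Exact Leibniz rules} (Theorem~\ref{leibniz}). Under the condition with $k=2$ and for a continuous density, we have at every point near the reference one
\begin{equation}\label{second}
\nabla^2\E_\ph(x)=\int\nabla^2\ph_t(x)\,d\mu+\int_{J(x)}\frac{[\nabla_x\psi]\,[\nabla_x\psi]^\top}{\|[\nabla_t\psi]\|}\,\rho\,d\HH^{d-1}.
\end{equation}
Here $J(x)$ is the set of scenarios with more than one maximizer. Almost all of them have exactly two, and the brackets denote the difference between the values at these two. A parallel formula gives the coderivative of $\E_\Phi$.

{\bf(C)} {\em Moving constraints} (Theorem~\ref{constr}). Let the program also have smooth inequality constraints that depend on $x$. If the objective and the constraints are perturbed by random polynomials of degree $2k-1$, then the smoothness conclusions of (A) remain true. No constraint qualification is needed, and the optimal value may be discontinuous in $x$, as it is for mixed-integer recourse.

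The closest earlier work comes from several areas. For {\em finitely many} alternatives, surface formulas such as \eqref{second} are known. We refer to \cite{wang} for linear recourse, \cite{ury} for probability functions, and \cite{kmt,gkl} for finite maxima in optimal transport. Those proofs follow the individual cells on which one alternative is optimal. For infinite index sets, the integrands $\ph_t$ in \eqref{model} are of the lower-$C^2$ type studied in \cite{ajpt}, and first-order formulas for the associated probability functions appear in \cite{ahp}. In economics, Debreu \cite{deb} asked whether aggregation makes demand continuous or even differentiable. Sondermann \cite{son} obtained continuity from a two-point transversality condition. Dierker, Dierker, and Trockel obtained $C^1$ mean demand outside a null set of prices \cite{ddt1}, and under a group action that converts changes of prices into changes of preferences \cite{ddt2}. Aza\"is and Wschebor proved higher differentiability of the distribution of the maximum of a Gaussian process on an interval \cite{aw1}, and $C^1$ regularity for fields on manifolds \cite{aw2}.

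Our proofs use several known ideas. As in \cite{aw1}, each differentiation introduces one more point of $Y$, and the noise compensates the parameter at the points already introduced. Colliding points are handled by Kergin interpolation, as in the study of zeros of Gaussian fields \cite{gs,al}. We regularize by the standard log-sum-exp function and work with independent copies of its Gibbs distribution. The main new ingredients are the recursion \eqref{rec} and the estimates that control it uniformly in $Y$ and $c$. Other borrowed arguments are credited where they occur.

The paper is arranged as follows. Section~\ref{s2} collects preliminaries, and Section~\ref{s3} introduces the interpolation condition. Sections~\ref{s4}, \ref{s5}, and \ref{s6} prove (A), (B), and (C), respectively. Section~\ref{s7} states what remains open.

Our notation follows \cite{m06,rw}. Smooth means $C^\infty$, and $C^{k,1}$ denotes the functions whose derivatives of order $k$ are locally Lipschitzian. The space $W^{l,\infty}$ consists of the functions with bounded weak derivatives up to order $l$. We write $\B$ for the closed unit ball, $\HH^s$ for Hausdorff measure, and $B^\dagger$ for the Moore--Penrose inverse of a matrix $B$. Constants $C$ may change from line to line.

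\section{Preliminaries from Generalized Differentiation and Interpolation}\label{s2}

Let $F\colon\R^n\rightrightarrows\R^q$ and $v\in F(x)$. The {\em regular coderivative} $\widehat D^*F(x,v)(v^*)$ consists of all $x^*$ such that $(x^*,-v^*)$ is a regular normal to the graph of $F$ at $(x,v)$. The {\em limiting coderivative} $D^*F$ uses limiting normals instead. The {\em basic} and {\em combined second-order subdifferentials} of a function $f$ are $\partial^2f:=D^*\partial f$ and $\breve\partial^2f:=\widehat D^*\partial f$. We call $F$ {\em differentiable} at $x$ if it has nonempty values near $x$, the set $F(x)$ is a singleton, and
\[
F(x+w)\subset F(x)+\nabla F(x)w+o(\|w\|)\B
\]
for some matrix $\nabla F(x)$. In this case $\widehat D^*F(x)(v^*)=\{\nabla F(x)^\top v^*\}$.

The first tool is due to Kergin \cite{ker}; the integral formula is from \cite{mic}.

\begin{proposition}[\bf Kergin interpolation]\label{kergin}
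Let $g$ be smooth on a convex open subset of $\R^m$ that contains the points $z_0,\ldots,z_r$, and let $\Sigma_l:=\{s\in[0,1]^l\mid\sum s_i\le1\}$. Then
\[
\mathcal Kg(y):=\sum_{l=0}^r\int_{\Sigma_l}D^lg\Big(z_0+\sum_{i=1}^ls_i(z_i-z_0)\Big)(y-z_0,\ldots,y-z_{l-1})\,ds
\]
is a polynomial of degree at most $r$, and
\begin{equation}\label{rem}
|g(y)-\mathcal Kg(y)|\le\sup_{\co\{y,z_0,\ldots,z_r\}}\|D^{r+1}g\|\;\prod_{l=0}^r\|y-z_l\|.
\end{equation}
\end{proposition}

The coefficients of $\mathcal Kg$ depend smoothly on the nodes $z_l$ and on any smooth parameters of $g$. At a node repeated $\nu$ times, the derivatives of $g-\mathcal Kg$ of order less than $\nu$ vanish. If all nodes coincide, then $\mathcal Kg$ is the Taylor polynomial.

\begin{proposition}[\bf second derivatives of convex functions]\label{convex}
Let $u$ be convex on an open ball of $\R^d$, and let $J$ be the set where $u$ is not differentiable. The distributional Hessian $D^2u$ is a measure with positive semidefinite values, and the following hold.

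{\bf(i)} At a.e.\ point, $u$ has a second-order Taylor expansion whose Hessian is the density of the absolutely continuous part of $D^2u$.

{\bf(ii)} For $\HH^{d-1}$-a.e.\ $t\in J$ the set $\partial u(t)$ is a segment $[v^-,v^+]$. The restriction of $D^2u$ to $J$ has density $(v^+-v^-)(v^+-v^-)^\top/\|v^+-v^-\|$ with respect to $\HH^{d-1}$.

{\bf(iii)} If $u-\frac12\|\cdot\|^2$ is convex, then $D^2u$ vanishes on every Borel set $E$ for which $\partial u(E)$ is Lebesgue null.
\end{proposition}

Assertion (i) is Alexandrov's theorem \cite[Chapter~6]{eg}, and (ii) can be found in \cite{aa} and \cite[Chapter~3]{afp}. For (iii), note that mollifications of $u$ satisfy $\tr\nabla^2u\le d\det\nabla^2u$. This inequality passes to the limit by weak continuity of Monge--Amp\`ere measures \cite[Chapter~2]{fig}.

We now fix the setting of Sections~\ref{s3}--\ref{s5}. Let $\Y$ be a disjoint union of finitely many open subsets of Euclidean spaces. Dimension zero is allowed, so that finite maxima are included. Let $Y\subset\Y$ be compact, and let $c\colon Y\to\R\cup\{\infty\}$ be proper and lower semicontinuous (l.s.c.). Let $\psi$ and $h$ be smooth on $\R^n\times\R^d\times\Y$ with values in $\R$ and $\R^q$, and put
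\[
\xi:=\nabla_t\psi.
\]
The function $\ph$ in \eqref{model} is locally Lipschitzian in $(x,t)$. The mapping $S$ has nonempty values and closed graph, and so it is upper semicontinuous. On each ball, $u(t):=\ph_t(x)$ becomes convex after adding a multiple of $\|t\|^2$, and
\begin{equation}\label{danskin}
\partial u(t)=\co\xi\big(x,t,S_t(x)\big),\qquad\partial\ph_t(x)=\co\nabla_x\psi\big(x,t,S_t(x)\big).
\end{equation}
These formulas follow from \cite[Theorem~10.31]{rw}, with a truncated epigraph of $c$ as the index set.

\section{The Interpolation Qualification Condition}\label{s3}

This section introduces the qualification condition and derives the two consequences of it that we need.

\begin{definition}[\bf regular tuples and IQC]\label{iqc}
A tuple $(x,t,y_0,\ldots,y_j)$ with {\em nodes} $y_l\in\Y$ is {\em regular} if for every smooth $g\colon\Y\to\R$ there is $(a,v)\in\R\times\R^d$ with the following property: at each point that occurs $\nu$ times among the nodes, the function
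\[
g-a-\la v,\xi(x,t,\cdot)\ra
\]
vanishes together with its derivatives of order less than $\nu$. The {\em interpolation qualification condition} ${\rm IQC}_k$ holds at $\ox$ if all tuples $(\ox,t,y_0,\ldots,y_k)$ with $t\in\supp\rho$ and $y_l\in S_t(\ox)$ are regular.
\end{definition}

Regularity is preserved when nodes are permuted or deleted.

\begin{example}[\bf checking the condition]\label{ex}
{\bf(i)} Let $\Y=\R^m$ and
\begin{equation}\label{lin}
\psi(x,t,y)=f(x,y)+\la t,\phi(y)\ra,
\end{equation}
where $\phi$ lists the monomials of degrees $1,\ldots,k$. By Proposition~\ref{kergin}, every tuple with $k+1$ nodes is regular, whatever $f$ is.

{\bf(ii)} If $\Y$ is finite, then ${\rm IQC}_k$ says that the gradients $\nabla_t\psi$ of any $k+1$ or fewer active functions are affinely independent.

{\bf(iii)} In general, ${\rm IQC}_1$ says that $\xi(\ox,t,\cdot)$ is injective on $S_t(\ox)$ and has an injective derivative at each point of this set.
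\end{example}

For a tuple with nodes $y_0,\ldots,y_j$ put
\[
b_l:=\xi(x,t,y_l)-\xi(x,t,y_0),\qquad\theta_j:=b_1\wedge\cdots\wedge b_j\in\textstyle\bigwedge^j\R^d,\qquad\theta_0:=1.
\]
Exterior powers carry their Euclidean inner products. The function $\theta_j$ is {\em alternating}, that is, it changes sign when two nodes are exchanged.

\begin{lemma}[\bf smooth interpolation and alternating functions]\label{interp}
The regular tuples with $j+1$ nodes form an open set. For any compact subset $Z$ of this set the following hold.

{\bf(i)} For every smooth $g(x,t,y)$ there is a smooth $V(x,t,y_0,\ldots,y_j)\in\R^d$ such that, on a neighborhood of $Z$,
\[
\la V,b_l\ra=g(x,t,y_l)-g(x,t,y_0),\qquad l=1,\ldots,j.
\]

{\bf(ii)} Every smooth alternating function $A(x,t,y_0,\ldots,y_j)$ satisfies $|A|\le C\|\theta_j\|$ on $Z$.
\end{lemma}

\begin{proof}
Put $e:=(1,\xi)$. Fix a regular tuple $\bar z$ and surround its distinct nodes by small disjoint balls. For a tuple $z=(x,t,y_0,\ldots,y_j)$ near $\bar z$, let $\mathcal K_zg$ be the list of Kergin interpolants of $g$, one for each ball, at the nodes of $z$ in that ball. This list lies in a fixed finite-dimensional space $\mathcal P$. The linear mapping
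\[
\Lambda_z\colon\R^{1+d}\to\mathcal P,\qquad \Lambda_za:=\mathcal K_z\la a,e(x,t,\cdot)\ra,
\]
depends smoothly on $z$. It is onto for $z=\bar z$, because $\mathcal K_{\bar z}$ is a list of Taylor polynomials. Hence it is onto for $z$ near $\bar z$, and $a=\Lambda_z^\dagger\mathcal K_zg$ solves the interpolation problem of Definition~\ref{iqc} at $z$. This proves openness. The solution is smooth in $z$ and in the parameters of $g$, so (i) holds locally. The equations in (i) are preserved by convex combinations, and a partition of unity gives (i) near $Z$.

We turn to (ii). The above solution satisfies $\|a\|\le C\|g\|_{C^j}$. By compactness, the constant $C$ and the compact subset of $\Y$ on which the norm is taken can be chosen the same for all $z\in Z$. Fix $z\in Z$ and write $e_l:=e(x,t,y_l)$. The least-norm solution of the equations $\la a,e_l\ra=g(y_l)$, $l=0,\ldots,j$, obeys the same bound. It has the form $\sum_lg(y_l)w_l$ with vectors $w_l$ independent of $g$. Apply this operator to $A(x,t,\cdot)$ in each of its $j+1$ variables to get the tensor
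\[
\mathcal T:=\sum_{l_0,\ldots,l_j}A(x,t,y_{l_0},\ldots,y_{l_j})\,w_{l_0}\otimes\cdots\otimes w_{l_j}.
\]
The operator in one variable commutes with differentiation in the others. Therefore $\|\mathcal T\|$ is bounded uniformly on $Z$. By construction, $\la\mathcal T,e_{l_0}\otimes\cdots\otimes e_{l_j}\ra=A(x,t,y_{l_0},\ldots,y_{l_j})$. Summing these identities over all permutations, with signs, gives
\[
|A(z)|\le C\|e_0\wedge\cdots\wedge e_j\|\le C\|e_0\|\,\|\theta_j\|.\qedhere
\]
\end{proof}

\section{Higher-Order Smoothness of Expected-Integral Mappings}\label{s4}

We first replace the maximum by a smooth function. Choose points $\zeta_1,\zeta_2,\ldots$ in the domain of $c$ such that the pairs $(\zeta_i,c(\zeta_i))$ are dense in the graph of $c$. Write $\psi_i:=\psi(\cdot,\cdot,\zeta_i)$ and define
\[
\ph^N:=\frac1N\log\sum_{i=1}^Ne^{N(\psi_i-c(\zeta_i))},\qquad p_i:=e^{N(\psi_i-c(\zeta_i)-\ph^N)}.
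\]
The weights $p_1,\ldots,p_N$ sum to one. For a function $A$ of $j+1$ nodes put
\[
\mean[A]:=\sum_{i_0,\ldots,i_j\le N}p_{i_0}\cdots p_{i_j}\,A(x,t,\zeta_{i_0},\ldots,\zeta_{i_j}).
\]
The function $\ph^N$ differs from $\max_{i\le N}(\psi_i-c(\zeta_i))$ by at most $N^{-1}\log N$, so $\ph^N\to\ph$ locally uniformly. Let $Z\subset\R^n\times\R^d\times Y$ be a compact set that misses the graph of $S$. The l.s.c.\ function $\ph-\psi+c$ has a positive lower bound on $Z$. Hence for some $\delta>0$ and all large $N$,
\begin{equation}\label{conc}
\sum_{i:\,(x,t,\zeta_i)\in Z}p_i(x,t)\le Ne^{-\delta N}.
\end{equation}

Each differentiation of the weights produces a factor $N$. The next lemma shows that $\|\theta_j\|^2$ absorbs $j$ such factors.

\begin{lemma}[\bf mass estimate]\label{mass}
Let $X\subset\R^n$ and $T\subset\R^d$ be closed balls, and let $j\ge0$. There is a constant $C$, independent of $N$ and $c$, such that
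\[
N^j\int_T\mean\big[\|\theta_j\|^2\big]\,dt\le C\quad\text{for all }x\in X.
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance matrix of $\xi$ under the weights $p_i$. A coordinate of $\theta_j$ is a determinant with rows $(1,\xi^I(y_l))$, $l=0,\ldots,j$, where $I$ is a set of $j$ indices. By the Cauchy--Binet formula its mean square is $(j+1)!\det\Sigma_{II}$. Summing over $I$ gives
\[
N^j\mean\big[\|\theta_j\|^2\big]\le(j+1)!\,\det({\rm Id}+N\Sigma).
\]
Direct differentiation shows that
\begin{equation}\label{hessN}
\nabla_t\ph^N=\mean[\xi],\qquad\nabla_t^2\ph^N=\mean[\nabla_t^2\psi]+N\Sigma.
\end{equation}
Choose $\lambda$ with $\nabla^2_t\psi\succeq(1-\lambda){\rm Id}$ on $X\times T\times Y$. The mapping $t\mapsto\mean[\xi]+\lambda t$ has a symmetric Jacobian that dominates ${\rm Id}+N\Sigma$, so it is injective on $T$. Its image lies in a ball independent of $N$, $c$, and $x$. By a change of variables, the volume of this ball bounds $\int_T\det({\rm Id}+N\Sigma)\,dt$.
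\end{proof}

The following estimate is the main step toward (A).

\begin{proposition}[\bf uniform bounds on derivatives]\label{unif}
Let $k\ge1$, let $X$ and $T$ be closed balls, and put
\[
Z_j:=\big\{(x,t,y_0,\ldots,y_j)\in X\times T\times Y^{j+1}\;\big|\;(x,t,y_0)\in\supp h\big\}.
\]
Suppose that all tuples in $Z_k$ are regular. Then for every $\rho\in W^{k-1,\infty}(\R^d)$ supported in $T$, of any sign, the mapping $F_N:=\int\mean[h]\rho\,dt$ satisfies
\[
\|F_N\|_{C^k(X)}\le C\|\rho\|_{W^{k-1,\infty}},
\]
where $C$ is independent of $N$, $c$, and $\rho$.
\end{proposition}

\begin{proof}
We may assume that $h$ is scalar. All tuples in $Z_j$ with $j\le k$ are regular. By a {\em coefficient of level $j$} we mean a smooth function $A(x,t,y_0,\ldots,y_j)\in\bigwedge^j\R^d$ that vanishes whenever $(x,t,y_0)\notin\supp h$. For such $A$ and a bounded function $\sigma$ supported in $T$, define
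\[
I_j[A,\sigma](x):=N^j\int\mean\big[\la A,\theta_j\ra\big]\,\sigma\,dt.
\]
In particular, $F_N=I_0[h,\rho]$.

{\em Step 1: these integrals are bounded.} Let $j\le k$, and let $\Alt A$ be the signed average of $A$ over all permutations of the nodes. The product weights are symmetric and $\theta_j$ is alternating. Thus we may replace $A$ by $\Alt A$ in the definition of $I_j$. On $X\times T\times Y^{j+1}$ the function $\Alt A$ vanishes outside the permuted copies of $Z_j$, which form a compact set of regular tuples. Lemma~\ref{interp}(ii), applied to each coordinate, gives $\|\Alt A\|\le C\|\theta_j\|$. Now Lemma~\ref{mass} yields
\begin{equation}\label{bound}
|I_j[A,\sigma](x)|\le C_A\|\sigma\|_\infty\quad\text{for }x\in X.
\end{equation}

{\em Step 2: their derivatives have the same form.} Let $\partial$ denote the derivative in one coordinate of $x$. Put $V_0:=0$. For $1\le j\le k$, Lemma~\ref{interp}(i) provides a smooth $V_j$ such that near $Z_j$,
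\begin{equation}\label{tie}
\partial\psi(x,t,y_l)-\partial\psi(x,t,y_0)+\la V_j,b_l\ra=0,\qquad l=1,\ldots,j.
\end{equation}
Fix $j<k$ and nodes $y_l=\zeta_{i_l}$. Let $D:=\partial+\la V_j,\nabla_t\ra$ act on functions of $(x,t)$. Then \eqref{tie} says that $D\psi_{i_l}=D\psi_{i_0}$. The following computations are made at points of $Z_j$. At all other points with $x\in X$, either $A$ or $\sigma$ vanishes identically nearby.

Taking the $t$-gradient of \eqref{tie} gives $Db_l=-(\nabla_tV_j)^\top b_l$. Hence $D\theta_j=\mathcal L\theta_j$, where $\mathcal L$ is a linear operator on $\bigwedge^j\R^d$ that depends linearly on $\nabla_tV_j$. Next put $p:=p_{i_0}\cdots p_{i_j}$. Since $Dp_{i_l}=Np_{i_l}\sum_ip_i(D\psi_{i_l}-D\psi_i)$, we have
\[
Dp=(j+1)Np\sum_ip_i\,(D\psi_{i_0}-D\psi_i).
\]
Treat $\zeta_i$ as a new node $y_{j+1}$ and put $U:=V_{j+1}-V_j$. By \eqref{tie} at the levels $j$ and $j+1$,
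\[
\la U,b_l\ra=0\quad(l\le j),\qquad\la U,b_{j+1}\ra=D\psi_{i_0}-D\psi_i.
\]
The first group of equalities implies that $\la A,\theta_j\ra\la U,b_{j+1}\ra=\la A\wedge U,\theta_{j+1}\ra$.

Assume that $\sigma$ is Lipschitz continuous if $j\ge1$. For $g:=p\la A,\theta_j\ra\sigma$, integration by parts gives $\partial\int g\,dt=\int(Dg+g\,{\rm div}_tV_j)\,dt$. Insert the formulas above and sum over the nodes. With $A':=DA+\mathcal L^\top A+({\rm div}_tV_j)A$ we obtain
\begin{equation}\label{rec}
\partial I_j[A,\sigma]=I_j[A',\sigma]+\sum_{a=1}^dI_j\big[V_j^aA,\partial_{t_a}\sigma\big]+(j+1)\,I_{j+1}\big[A\wedge(V_{j+1}-V_j),\sigma\big],
\end{equation}
where $V_j^a$ are the coordinates of $V_j$. The middle sum is absent for $j=0$. The new functions are again coefficients, and they do not depend on $N$, $c$, or $\sigma$.

{\em Step 3: induction.} By \eqref{rec}, a derivative of $F_N$ of order $r\le k$ is a finite sum of terms $I_j[A,\partial^\gamma\rho]$ with $j\le r$. Here $\gamma=0$ if $j=0$, and $|\gamma|\le r-j$ if $j\ge1$. For $r<k$ and $j\ge1$ we have $|\gamma|\le k-2$, so $\partial^\gamma\rho$ is Lipschitz continuous and the induction continues. In all cases $|\gamma|\le k-1$, and \eqref{bound} finishes the proof.
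\end{proof}

\begin{theorem}[\bf smoothness of expected values and expected solutions]\label{main}
Let $k\ge1$, let the density $\rho\in W^{k-1,\infty}(\R^d)$ have compact support, and let ${\rm IQC}_k$ hold at $\ox$. Then on a neighborhood of $\ox$:

{\bf(i)} $\E_\Phi$ is single-valued and of class $C^{k-1,1}$.

{\bf(ii)} $\E_\ph$ is of class $C^{k,1}$, and $\nabla\E_\ph(x)=\int\nabla_x\psi(x,t,S_t(x))\,d\mu$.

\noindent For {\rm(i)} it suffices to require regularity of those tuples in ${\rm IQC}_k$ for which $(\ox,t,y_0)\in\supp h$.
\end{theorem}

\begin{proof}
We first localize. Fix $\bar t\in\supp\rho$. The tuples that are regular or satisfy $(x,t,y_0)\notin\supp h$ form an open set, which contains the compact set $\{(\ox,\bar t)\}\times S_{\bar t}(\ox)^{k+1}$. It therefore contains $X\times T\times(Y')^{k+1}$ for some closed balls $X$ and $T$ centered at $\ox$ and $\bar t$ and some compact neighborhood $Y'$ of $S_{\bar t}(\ox)$ in $Y$. After shrinking the balls we have $S_t(x)\subset Y'$ on $X\times T$, so $Y$ can be replaced by $Y'$ there. By a finite smooth partition of unity in $t$, we may assume that Proposition~\ref{unif} applies and that $\supp\rho\subset\inte T$.

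Fix $x\in X$. For a.e.\ $t\in T$ the function $u=\ph_\cdot(x)$ is differentiable at $t$, and then $\xi$ is constant on $S_t(x)$ by \eqref{danskin}. If $(x,t,y)\in\supp h$ for some maximizer $y$, then regularity of pairs shows that $y$ is the only maximizer. Otherwise $h$ vanishes on $S_t(x)$. In both cases $\Phi_t(x)$ is a singleton, and $\mean[h]$ converges to it by \eqref{conc}. Hence $F_N(x)\to\E_\Phi(x)$. Proposition~\ref{unif} and the Arzel\`a--Ascoli theorem give (i), with convergence in $C^{k-1}(X)$. Assertion (ii) follows by taking $h=\nabla_x\psi$, since $\nabla_x\ph^N=\mean[\nabla_x\psi]$.
\end{proof}

\begin{corollary}[\bf polynomial noise]\label{poly}
Let $\psi$ be as in Example~{\rm\ref{ex}(i)}, let $h$ be independent of $t$, and let $\rho$ be a Schwartz function, for instance a Gaussian density. Then $\E_\ph\in C^{k,1}(\R^n)$ and $\E_\Phi\in C^{k-1,1}(\R^n)$ for every smooth $f$, compact $Y$, and proper l.s.c.\ $c$.
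\end{corollary}

\begin{proof}
Write $\rho=\sum_{z\in\mathbb Z^d}\rho\,\chi(\cdot-z)$ with a smooth compactly supported $\chi$. Translating $t$ by $z$ only replaces $c$ by $c-\la z,\phi\ra$. Thus Proposition~\ref{unif} applies to all terms with the same constant, and the norms of these terms are summable.
\end{proof}

This applies to mean demand with nonconvex preferences. At positive prices $x$, the budget set $\{z\ge0\mid\la x,z\ra\le1\}$ is the image of a fixed simplex under $z_i=y_i/x_i$. This substitution preserves the space of polynomials of degree at most $k$. By Theorem~\ref{main}, adding such a polynomial to any smooth utility, with a smooth compactly supported density of coefficients, makes mean demand $C^{k-1,1}$ at all positive prices. The theorem also covers chance constraints with infinitely many inequalities.

\begin{corollary}[\bf probability functions]\label{prob}
Let $\rho$ be as in Theorem~{\rm\ref{main}}. Suppose that for each $t\in\supp\rho$ with $\ph_t(\ox)=0$ and any $k$ nodes in $S_t(\ox)$, the interpolation problem of Definition~{\rm\ref{iqc}} is always solvable with $a=0$. Then $x\mapsto\mu\{t\mid\ph_t(x)\le0\}$ is of class $C^{k-1,1}$ near $\ox$.
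\end{corollary}

\begin{proof}
Add to $\Y$ and $Y$ an isolated point at which $\psi=c=0$, and let $h$ be its characteristic function. The assumption makes all tuples of $k+1$ maximizers that begin with this point regular. Then $\Phi_t(x)$ equals $\{1\}$, $\{0,1\}$, or $\{0\}$ according as the original value $\ph_t(x)$ is negative, zero, or positive. Apply the last assertion of Theorem~\ref{main}.
\end{proof}

We close this section by showing that the number of nodes in ${\rm IQC}_k$ is the right one.

\begin{proposition}[\bf sharpness]\label{sharp}
Let $\phi\colon\Y\to\R^d$ be smooth, and suppose that its values at some $k+1$ distinct points of $Y$ are affinely dependent. Let $\rho$ be any Schwartz probability density. Then there are a smooth $f$ on $\R\times\Y$ and a proper l.s.c.\ $c$ such that, with $\psi$ given by \eqref{lin}, the function $\E_\ph$ is not of class $C^k$ near $0$.
\end{proposition}

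\begin{proof}
Take a minimal dependent subfamily, consisting of $r+1\le k+1$ points $y_l$. Its index set splits into $I^+$ and $I^-$ so that $\sum_{I^+}\lambda_l\phi(y_l)=\sum_{I^-}\lambda_l\phi(y_l)$, with positive weights that sum to one on each side. Choose $\bar t$ with $\rho(\bar t)>0$ and a smooth $g$ with $g(y_l)=1$ on $I^+$ and $g(y_l)=0$ on $I^-$. Put $f(x,y):=xg(y)$ and $c(y_l):=\la\bar t,\phi(y_l)\ra$, with $c:=\infty$ elsewhere. Then $\ph_t(x)=\max_lz_l$ for $z_l:=xg(y_l)+\la t-\bar t,\phi(y_l)\ra$. Inclusion and exclusion give
\[
\gamma:=\Big(\min_{l\in I^+}z_l-\max_{l\in I^-}z_l\Big)_+=-\sum_{I\subset I^+}(-1)^{|I|}\max_{l\in I\cup I^-}z_l.
\]
On a proper subfamily we can write $g=a+\la v,\phi\ra$. The corresponding maximum is $ax$ plus a function of $t+xv$, so its expectation is smooth. Hence $\E_\ph$ differs from $\pm\int\gamma\,d\mu$ by a smooth function.

Let $s$ be the projection of $t-\bar t$ onto the span of the differences $\phi(y_l)-\phi(y_{l'})$, which has dimension $r-1$. Then $\gamma$ is a positively homogeneous function of $(x,s)$, and $\gamma(x,0)=x_+$. We also have $\sum_{l\in I^+,\,l'\in I^-}\lambda_l\lambda_{l'}(z_l-z_{l'})=x$. Thus $\gamma>0$ forces $x>0$ and $\|s\|\le Cx$. By scaling, $\int\gamma\,d\mu=(\kappa+o(1))x_+^r$ with $\kappa>0$. Such a function is not of class $C^r$.
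\end{proof}

The monomials of degree at most $k$ take affinely dependent values at $k+2$ collinear points. Therefore $C^{k,1}$ cannot be improved to $C^{k+1}$ in Corollary~\ref{poly}. For finite $\Y$ and linear noise \eqref{lin}, the affine independence of any $k+1$ values of $\phi$ on $Y$ is necessary and sufficient for $\E_\ph$ to be of class $C^{k,1}$ for all $f$ and $c$.

\section{Exact Coderivative and Second-Order Leibniz Rules}\label{s5}

In this section we assume ${\rm IQC}_2$. By the localization in the proof of Theorem~\ref{main}, it suffices to work with closed balls $X$ and $T$ such that all tuples in $X\times T\times Y^3$ are regular and $\supp\rho\subset\inte T$. Fix $x\in\inte X$ and omit it from the notation where possible. Put
\[
u(t):=\ph_t(x),\qquad B(t,y):=\nabla_y\xi(t,y),\qquad P:={\rm Id}-BB^\dagger.
\]
Regularity of pairs shows that $\xi(t,\cdot)$ is injective on $Y$ and that $B$ is injective near $T\times Y$. So the orthogonal projector $P$ onto $\ker B^\top$ is smooth there. By \eqref{danskin}, the set $J\subset\inte T$ where $u$ is not differentiable is the set where $S_t(x)$ is not a singleton. For $t\notin J$ let $y(t)$ be the maximizer. Define the matrix-valued measure
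\[
M:=D^2u-\nabla_t^2\psi\big(t,y(t)\big)\,dt\quad\text{on }\inte T.
\]

The Hessian of a convex function can have a singular part outside its set of kinks, as the primitive of the Cantor function shows. The first lemma excludes this. Its proof adapts the method of disjoint characteristics used for Hamilton--Jacobi equations in \cite{bdr}.

\begin{lemma}[\bf absence of a Cantor part]\label{sbv}
Outside $J$, the measure $M$ is absolutely continuous.
\end{lemma}

\begin{proof}
It is enough to argue near a point $\bar t\in\inte T\setminus J$. Let $\oy:=y(\bar t)$. If $\oy$ is isolated in $\Y$, then $u$ is smooth near $\bar t$. Otherwise, regularity for the nodes $\oy,\oy,\oy$ gives $\bar v$ such that $\la\bar v,\xi(\bar t,\cdot)\ra$ has gradient zero and Hessian $-4\,{\rm Id}$ at $\oy$. Put $v(t,y):=P(t,y)\bar v$, so that $B^\top v=0$. By Taylor's formula there are $\delta>0$ and closed balls $T_0$ and $Y_0$ around $\bar t$ and $\oy$ such that
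\begin{equation}\label{curv}
\la v(t,y),\xi(t,y')-\xi(t,y)\ra\le-\|y'-y\|^2,\qquad\|\xi(t,y')-\xi(t,y)\|\ge\delta\|y'-y\|
\end{equation}
for $t\in T_0$ and $y,y'\in Y_0$. We may assume that $S_t(x)\subset Y_0$ for $t\in T_0$.

Let $\Gamma:=\{(t,y)\mid t\in T_0,\ y\in S_t(x)\}$. Choose $\lambda$ so that $\tilde u:=u+\frac\lambda2\|\cdot\|^2$ satisfies the assumption of Proposition~\ref{convex}(iii) on $T_0$. On $\Gamma$ we have $\Xi(t,y):=\xi(t,y)+\lambda t\in\partial\tilde u(t)$. Strong monotonicity of $\partial\tilde u$ and the second inequality in \eqref{curv} show that $\Xi$ is bi-Lipschitz on $\Gamma$. Hence $\HH^d(\Gamma)<\infty$.

For $\ve>0$ let $\Gamma_\ve$ be the closed set of all $(t,y)\in\Gamma$ with
\[
\psi(t,y')-c(y')\le u(t)-\ve\|y'-y\|^2\quad\text{for all }y'\in Y\cap Y_0.
\]
Adding these inequalities for two points $(t,y)$ and $(t',y')$ of $\Gamma_\ve$ gives $2\ve\|y-y'\|^2\le C\|t-t'\|\,\|y-y'\|$. So $y$ is a Lipschitz function of $t$ on $\Gamma_\ve$.

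Let $\Theta_s$ be the flow of the vector field $(v(t,y),0)$. Choose a smaller ball $T_1$ around $\bar t$ and $s_0>0$ such that $\Theta_s(T_1\times Y_0)\subset T_0\times Y_0$ for $0\le s\le s_0$. By \eqref{curv}, the difference $\psi(t,y')-\psi(t,y)$ decreases along the flow at rate at least $\|y'-y\|^2$. Consequently $\Theta_s$ maps the part of $\Gamma$ over $T_1$ into $\Gamma_s$ for $0<s\le s_0$.

Let $\Gamma^*$ be the set of points of $\Gamma$ over $T_1$ that belong to no $\Gamma_\ve$. Since $\Theta_s(\Gamma^*)$ misses $\Gamma^*$ for $s>0$, the Borel sets $\Theta_s(\Gamma^*)\subset\Gamma$ with $0\le s\le s_0$ are pairwise disjoint. There are uncountably many of them, so one is $\HH^d$-null. As $\Theta_s$ is a diffeomorphism, $\HH^d(\Gamma^*)=0$.

Now let $E\subset T_1\setminus J$ be a Borel null set. Then $\partial\tilde u(E)$ is covered by $\Xi(\Gamma^*)$ and by countably many Lipschitz images of subsets of $E$. It is therefore null, and Proposition~\ref{convex}(iii) gives $M(E)=0$.
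\end{proof}

Denote by $\dot M$ the density of $M$ outside $J$, and put $L:=(B^\dagger)^\top\nabla_x\nabla_y\psi$. The next lemma transfers Alexandrov's theorem from the variable $t$ to the {\em prescribed} point $x$.

\begin{lemma}[\bf differentiability of almost all solution mappings]\label{point}
For a.e.\ $t\in T$ the mapping $S_t$ is differentiable at $x$, with derivative $B^\dagger\dot ML$ evaluated at $(t,y(t))$.
\end{lemma}

\begin{proof}
Take a point $t$ as in Proposition~\ref{convex}(i) and put $\oy:=y(t)$. The claim is trivial if $\oy$ is isolated in $\Y$. Otherwise define $q(y):=u(t)-\psi(x,t,y)+c(y)$ and
\[
\Delta(w,s,y):=\psi(x+w,t+s,y)-\psi(x+w,t+s,\oy)-\psi(x,t,y)+\psi(x,t,\oy).
\]
The maximum $\gamma(w,s):=\max_{y\in Y}\{\Delta(w,s,y)-q(y)\}$ is nonnegative and is attained exactly on $S_{t+s}(x+w)$. By the choice of $t$ we have $\gamma(0,s)=\frac12\la\dot Ms,s\ra+o(\|s\|^2)$. With $v:=y-\oy$ and $r:=\|w\|+\|s\|$, Taylor's formula gives
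\begin{equation}\label{tay}
\Delta(w,s,y)=\la s+Lw,Bv\ra+O\big(r\|v\|(r+\|v\|)\big).
\end{equation}
Use the inequality $q(y)\ge\Delta(0,s,y)-\gamma(0,s)$ with $s=\ve Bv$ and a small fixed $\ve$. It yields $q(y)\ge\delta\|v\|^2$ near $\oy$ for some $\delta>0$. For small $r$ the maximizers are near $\oy$ and satisfy $q\le\Delta$, so they obey $\|v\|\le Cr$. Now \eqref{tay} shows that $\gamma(w,s)=\gamma(0,s+Lw)+O(r^3)$.

Let $y\in S_t(x+w)$ and $\|s\|=\ve\|w\|$, where $\ve\in(0,1)$ is arbitrary. Then
\[
\la s,Bv\ra\le\gamma(w,s)-\gamma(w,0)+O(\|w\|^3)=\la s,\dot MLw\ra+\tfrac12\la\dot Ms,s\ra+o(\|w\|^2).
\]
Maximize over the direction of $s$, let $w\to0$, and then let $\ve\to0$. This gives $Bv=\dot MLw+o(\|w\|)$, and it remains to multiply by $B^\dagger$.
\end{proof}

In the following statement, $J(x)$ is the set of $t\in\supp\rho$ for which $S_t(x)$ is not a singleton. If $S_t(x)=\{y^-,y^+\}$, we write $[g]:=g(x,t,y^+)-g(x,t,y^-)$. The formulas do not depend on the order of $y^-$ and $y^+$.

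\begin{theorem}[\bf exact Leibniz rules]\label{leibniz}
Let the density $\rho$ be continuous with compact support, and let ${\rm IQC}_2$ hold at $\ox$. Then $\E_\Phi$ is of class $C^1$ and $\E_\ph$ is of class $C^2$ on a neighborhood of $\ox$. At every $x$ in this neighborhood the following hold.

{\bf(i)} For $\mu$-a.e.\ $t$, the mappings $\Phi_t$ and $\partial\ph_t$ are differentiable at $x$. For $\HH^{d-1}$-a.e.\ $t\in J(x)$, there are exactly two maximizers.

{\bf(ii)} For all $v^*\in\R^q$ we have
\begin{equation}\label{first}
D^*\E_\Phi(x)(v^*)=\int\widehat D^*\Phi_t(x)(v^*)\,d\mu+\int_{J(x)}\frac{\la v^*,[h]\ra\,[\nabla_x\psi]}{\|[\nabla_t\psi]\|}\,\rho\,d\HH^{d-1}.
\end{equation}

{\bf(iii)} Formula \eqref{second} holds, where $\nabla^2\ph_t(x)$ is the derivative of $\partial\ph_t$ at $x$. In particular, the rule $\partial^2\E_\ph(x)(w)=\int\breve\partial^2\ph_t(x)(w)\,d\mu$ is valid for all $w$ if and only if $\rho\,[\nabla_x\psi]=0$ holds $\HH^{d-1}$-a.e.\ on $J(x)$.
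\end{theorem}

\begin{proof}
The first part of (i) follows from Lemma~\ref{point} and \eqref{danskin}, and
\begin{equation}\label{dPhi}
\nabla\Phi_t(x)=\nabla_xh+\nabla_yh\,B^\dagger\dot ML.
\end{equation}
The values of $\xi$ at three distinct maximizers are not collinear. Together with \eqref{danskin} and Proposition~\ref{convex}(ii), this gives the second part of (i).

For smooth $\rho$, Proposition~\ref{unif} with $k=2$ gives $F_N\to\E_\Phi$ in $C^1(X)$. The same proposition with $k=1$ bounds $\|F_N\|_{C^1(X)}$ by $C\|\rho\|_\infty$. By uniform approximation, the convergence in $C^1(X)$ holds for continuous $\rho$ as well. This proves the asserted smoothness, and it remains to identify the limit of $\nabla F_N(x)$.

Write $b:=b_1$. By Lemma~\ref{interp}(i) there are smooth matrices $H$ and $W$ such that near $T\times Y^2$,
\[
h(y_1)-h(y_0)=Hb,\qquad\nabla_x\psi(y_1)-\nabla_x\psi(y_0)=Wb.
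\]
Differentiating in $y_1$ on the diagonal $\{y_0=y_1\}$ gives there
\begin{equation}\label{diag}
HBB^\dagger=\nabla_yh\,B^\dagger,\qquad BB^\dagger W^\top=L.
\end{equation}
Define positive semidefinite matrix measures $\pi_N$ on $T\times Y^2$ by $\int g\,d\pi_N:=\frac N2\int_T\mean[g\,bb^\top]\,dt$. Differentiation of the weights yields
\[
\nabla F_N(x)=\int\mean[\nabla_xh]\,\rho\,dt+\int\rho\,H\,d\pi_N\,W^\top.
\]
By Lemma~\ref{mass}, a subsequence of $\pi_N$ converges weakly to a measure $\pi$. Therefore
\begin{equation}\label{lim}
\nabla\E_\Phi(x)=\int\nabla_xh\big(t,y(t)\big)\,d\mu+\int\rho\,H\,d\pi\,W^\top.
\end{equation}

The measure $\pi$ has three properties. First, it is carried by the set where $y_0,y_1\in S_t(x)$, by \eqref{conc}. Second, its marginal on $\inte T$ is $M$. This follows from \eqref{hessN}, because $\frac12\mean[bb^\top]=\Sigma$. Third,
\begin{equation}\label{Ppi}
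P(t,y_0)\,\pi=0\quad\text{on the diagonal.}
\end{equation}
Indeed, we have $\|P(t,y_0)b\|\le C\|y_1-y_0\|^2\le C\ve\|b\|$ on the open set where $\|y_1-y_0\|<\ve$, if $\ve$ is small. So the nonnegative measure $\tr(P\pi)$ gives this set mass at most $C\ve^2$, and \eqref{Ppi} follows.

Over the complement of $J$, the measure $\pi$ is carried by the points $(t,y(t),y(t))$. By Lemma~\ref{sbv} it is the image of $\dot M\,dt$ there. In view of \eqref{Ppi} and \eqref{diag}, this part contributes $\int\nabla_yh\,B^\dagger\dot ML\,d\mu$ to \eqref{lim}. Added to the first term of \eqref{lim}, it gives $\int\nabla\Phi_t(x)\,d\mu$ by \eqref{dPhi}.

Over $J$, Proposition~\ref{convex}(ii) shows that the marginal of $\pi$ is $\nu\nu^\top\|[\xi]\|\,\HH^{d-1}$ with $\nu:=[\xi]/\|[\xi]\|$. Since $\pi$ is positive semidefinite, it equals $\nu\nu^\top\tr\pi$ over $J$. Regularity for the nodes $y^-,y^-,y^+$ gives a vector $v$ with $B(t,y^-)^\top v=0$ and $\la v,[\xi]\ra=1$. Thus $P(t,y^-)\nu\ne0$, and likewise $P(t,y^+)\nu\ne0$. By \eqref{Ppi}, the measure $\pi$ has no mass on the diagonal over $J$. It is carried there by the pairs $(y^-,y^+)$ and $(y^+,y^-)$, at both of which
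\[
H\nu\nu^\top W^\top=\frac{[h]\,[\nabla_x\psi]^\top}{\|[\xi]\|^2}.
\]
We have shown that
\[
\nabla\E_\Phi(x)=\int\nabla\Phi_t(x)\,d\mu+\int_{J}\frac{[h]\,[\nabla_x\psi]^\top}{\|[\xi]\|}\,\rho\,d\HH^{d-1}.
\]
Transposing gives (ii). Taking $h=\nabla_x\psi$ gives \eqref{second}. The integrand of its surface term is positive semidefinite, which proves the rest of (iii).
\end{proof}

We apply this to the problem of minimizing $g+\epsilon\E_\ph$, where $g$ is a proper l.s.c.\ first-stage cost that may include constraints. The sign $\epsilon=1$ gives an expected worst-case cost. The sign $\epsilon=-1$ gives a two-stage program with recourse $\min_{y\in Y}\{c(y)-\psi(x,t,y)\}$. Recall that $\ox$ is a {\em tilt-stable local minimizer} of $f$ if, for some ball around $\ox$ and all small $v$, the function $f-\la v,\cdot\ra$ has a unique minimizer on this ball, which is Lipschitz continuous in $v$ and equals $\ox$ at $v=0$.

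\begin{corollary}[\bf characterization of tilt stability]\label{tilt}
In the setting of Theorem~{\rm\ref{leibniz}}, suppose that $\bar v:=-\epsilon\nabla\E_\ph(\ox)\in\partial g(\ox)$, and let $g$ be prox-regular and subdifferentially continuous at $\ox$ for $\bar v$. Then $\ox$ is a tilt-stable local minimizer of $g+\epsilon\E_\ph$ if and only if
\[
\la z,w\ra+\epsilon\int\la\nabla^2\ph_t(\ox)w,w\ra\,d\mu+\epsilon\int_{J(\ox)}\frac{\la[\nabla_x\psi],w\ra^2}{\|[\nabla_t\psi]\|}\,\rho\,d\HH^{d-1}>0
\]
for all $w\ne0$ and $z\in\partial^2g(\ox,\bar v)(w)$.
\end{corollary}

\begin{proof}
Since $\E_\ph$ is of class $C^2$, the sum is prox-regular and subdifferentially continuous at $\ox$ for $0$. Its second-order subdifferential there is $\partial^2g(\ox,\bar v)+\epsilon\nabla^2\E_\ph(\ox)$ by \cite[Proposition~1.121]{m06}. Tilt stability is equivalent to the positive definiteness of this mapping \cite[Theorem~1.3]{pr}. Now use \eqref{second}.
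\end{proof}

The surface term can reverse the conclusion. Take $g(x)=x^2/2$, the recourse $-|x-t|$, and an even density with $\rho(0)>1/2$. Without this term the test is passed at $0$, although $0$ is a strict local maximizer.

\section{Programs with Parameter-Dependent Random Constraints}\label{s6}

We now let the feasible set move with $x$ and $t$. The optimal value is then no longer semiconvex or semiconcave in $t$, so Lemma~\ref{mass} needs a replacement.

Fix $k\ge1$, and let $\phi$ list all monomials on $\R^m$ of degree at most $2k-1$, including the constant. Let $Y\subset R\,\B\subset\R^m$ be compact. For $i=0,\ldots,r$ let $g_i$ be smooth on $\R^n\times\R^m$, let $c_i$ be continuous on $Y$, and put
\[
G_i(x,t,y):=g_i(x,y)+c_i(y)+\la t_i,\phi(y)\ra,\qquad t=(t_0,\ldots,t_r)\in\R^d.
\]
We study the program
\begin{equation}\label{prog}
Q_t(x):=\min\big\{G_0(x,t,y)\;\big|\;y\in Y,\ G_i(x,t,y)\le0\text{ for }i=1,\ldots,r\big\},
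\end{equation}
with $Q_t(x):=\infty$ if it is infeasible. For a Schwartz function $\sigma$ on $\R^d$ put
\[
\|\sigma\|_{(l)}:=\max_{|\gamma|\le l}\;\sup_t\,(1+\|t\|)^{d+1}|\partial^\gamma\sigma(t)|.
\]

Suppose first that $Y$ is finite. Let $G:=(G_0,\ldots,G_r)$ and define
\[
\omega(v):=N\prod_{i=0}^r\frac1{1+e^{Nv_i}},\qquad\Psi(x,t):=\exp\Big(-\sum_{y\in Y}\omega\big(G(x,t,y)\big)\Big).
\]
As $N\to\infty$, the value $\Psi(x,t)$ tends to $0$ if $G(x,t,y)\le0$ for some $y\in Y$, and to $1$ otherwise. Put $\eta_i(y):=-(\partial_i\omega)(G(x,t,y))>0$ and $\eta:=\sum_i\eta_i$. The next proof splits the alternatives into groups by thresholds, in the spirit of the isolation arguments of smoothed analysis \cite{bv}.

\begin{lemma}[\bf mass estimate for constraint systems]\label{mass2}
For finite $Y$ and $0\le j\le k+1$ we have
\[
\sum_{y_1,\ldots,y_j\in Y}\;\prod_{l<l'}\|y_l-y_{l'}\|^2\int\Psi\,\eta(y_1)\cdots\eta(y_j)\,|\sigma|\,dt\le C\|\sigma\|_{(0)},
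\]
where $C$ depends only on $m$, $r$, $k$, and $R$.
\end{lemma}

\begin{proof}
The case $j=0$ is clear, so let $j\ge1$. For unit vectors $v_{ll'}$, the mean of $\prod_{l<l'}\la e,v_{ll'}\ra^2$ over $e$ in the unit sphere is positive and continuous in these vectors. It is therefore bounded below. Hence it suffices to prove the estimate, uniformly in $e$, with $\|y_l-y_{l'}\|$ replaced by $|z_l-z_{l'}|$, where $z(y):=\la e,y\ra$ and $z_l:=z(y_l)$. By symmetry we may restrict the sum to $z_1<\cdots<z_j$. Put $\mathcal V:=\prod_{l<l'}(z_{l'}-z_l)$.

For $s\in\R^j$ let $q_s(z):=\sum_{a=1}^js_az^{a-1}$. Since $j-1\le2k-1$, there is an injective linear mapping $\Lambda\colon\R^j\to\R^d$ such that replacing $t$ by $t+\Lambda s$ adds $q_s(z(y))$ to every $G_i$. Its norm is bounded uniformly in $e$. Fix $t$ and thresholds $\tau_1<\cdots<\tau_{j-1}$ in $[-R,R]$, with $\tau_0:=-\infty$ and $\tau_j:=\infty$. Define
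\[
Y_l:=\{y\in Y\mid\tau_{l-1}<z(y)\le\tau_l\},\qquad\Omega_l(s):=\sum_{y\in Y_l}\omega\big(G(x,t+\Lambda s,y)\big).
\]

Suppose that all $Y_l$ are nonempty. We claim that $\Omega\colon\R^j\to(0,\infty)^j$ is injective. Let $\Omega(s)=\Omega(s')$. The function $\omega$ is strictly decreasing in each variable, so $q_{s-s'}$ cannot be positive on all of $z(Y_l)$, nor negative on all of it. Thus $q_{s-s'}$ has a zero in each of the $j$ disjoint intervals $\co z(Y_l)$. Its degree is less than $j$, and so $s=s'$.

Expanding the Jacobian determinant of $\Omega$ by rows gives Vandermonde determinants, all of the same sign:
\[
|\det\nabla\Omega|=\sum_{y_1\in Y_1,\ldots,y_j\in Y_j}\eta(y_1)\cdots\eta(y_j)\,\mathcal V.
\]
Since $\Psi=e^{-\Omega_1-\cdots-\Omega_j}$ at $t+\Lambda s$, a change of variables yields
\[
\int_{\R^j}\Psi\sum_{y_1\in Y_1,\ldots,y_j\in Y_j}\eta(y_1)\cdots\eta(y_j)\,\mathcal V\,ds\le1.
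\]
This is also true if some $Y_l$ is empty. Now integrate over the thresholds. A tuple with $z_1<\cdots<z_j$ is counted exactly when $z_l\le\tau_l<z_{l+1}$ for all $l<j$. These thresholds have measure $\prod_l(z_{l+1}-z_l)\ge\mathcal V/C$. Hence
\[
\int_{\R^j}\Psi\sum_{z_1<\cdots<z_j}\eta(y_1)\cdots\eta(y_j)\,\mathcal V^2\,ds\le C.
\]
Finally, integrate over $t$ in the orthogonal complement of the range of $\Lambda$. For such $t$ we have $|\sigma(t+\Lambda s)|\le\|\sigma\|_{(0)}(1+\|t\|)^{-d-1}$, and the estimate follows.
\end{proof}

\begin{proposition}[\bf solvability of random constraint systems]\label{feas}
Let $Y$ be compact, let $X\subset\R^n$ be a closed ball, and let $\sigma$ be a Schwartz function. Denote by $\mathrm P_\sigma(x)$ the integral of $\sigma$ over all $t$ for which the system $G(x,t,y)\le0$ has no solution in $Y$. Then
\[
\|\mathrm P_\sigma\|_{C^{k,1}(X)}\le C\|\sigma\|_{(k)},
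\]
where $C$ is independent of $\sigma$, of $Y\subset R\,\B$, and of the functions $c_i$.
\end{proposition}

\begin{proof}
Let $Y$ be finite. We bound the derivatives of $\int\Psi\sigma\,dt$ up to order $k+1$, uniformly in $N$. Call a smooth function $A(x,y_1,\ldots,y_j)$ {\em admissible} if $A$ and each of its $x$-derivatives are bounded on $X\times(R\,\B)^j$ by constant multiples of $\prod_{l<l'}\|y_l-y_{l'}\|^2$. For a list of indices $\mathbf i=(i_1,\ldots,i_j)$ put
\[
\mathcal I_{\mathbf i}[A,\sigma](x):=\sum_{y_1,\ldots,y_j\in Y}A\int\Psi\,\eta_{i_1}(y_1)\cdots\eta_{i_j}(y_j)\,\sigma\,dt.
\]
If $A$ is admissible and $j\le k+1$, then Lemma~\ref{mass2} bounds this by $C_A\|\sigma\|_{(0)}$. The empty list with $A=1$ gives $\int\Psi\sigma\,dt$.

Let $\partial$ be the derivative in one coordinate of $x$, and let $j\le k$. For $j=0$ put $V:=0$. For $j\ge1$ define $V=(V_0,\ldots,V_r)\in\R^d$ by requiring that $-\la V_i,\phi\ra$ be the Kergin interpolant of $\partial g_i(x,\cdot)$ at the doubled nodes $y_1,y_1,\ldots,y_j,y_j$. This is possible because its degree is at most $2j-1\le2k-1$. The vector $V$ is smooth in $x$ and the nodes, and it does not depend on $t$. With $D:=\partial+\la V,\nabla_t\ra$ we have
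\[
R_i(y):=DG_i(x,t,y)=\partial g_i(x,y)+\la V_i,\phi(y)\ra.
\]
Kergin interpolation commutes with differentiation in $x$. By \eqref{rem}, the function $R_i(y)$ and each of its $x$-derivatives are $O(\prod_l\|y-y_l\|^2)$. In particular $DG(x,t,y_l)=0$, so that $D\eta_i(y_l)=0$. Moreover, $D\Psi=\Psi\sum_{y,i}\eta_i(y)R_i(y)$. Integration by parts in $t$ now gives
\[
\partial\,\mathcal I_{\mathbf i}[A,\sigma]=\mathcal I_{\mathbf i}[\partial A,\sigma]+\sum_{a=1}^d\mathcal I_{\mathbf i}\big[V^aA,\partial_{t^a}\sigma\big]+\sum_{i=0}^r\mathcal I_{(\mathbf i,i)}\big[A\,R_i(y_{j+1}),\sigma\big],
\]
where superscripts denote coordinates in $\R^d$. All new coefficients are admissible and independent of $N$, $Y$, and the $c_i$. After at most $k+1$ differentiations there are at most $k+1$ nodes. At most $k$ derivatives fall on $\sigma$, since $V=0$ in the first step. This proves the uniform bound. Letting $N\to\infty$ gives the claim for finite $Y$.

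For compact $Y$ put $\vartheta(t):=\min_{y\in Y}\max_iG_i(x,t,y)$. Adding the same number to all constant coefficients adds this number to $\vartheta$. Hence $\{\vartheta=0\}$ is a null set for each $x$. Along increasing finite subsets of $Y$ with dense union, the corresponding minima decrease to $\vartheta$. So the functions $\mathrm P_\sigma$ converge pointwise, and the bound passes to the limit.
\end{proof}

To state the main result of this section, fix a cost $\kappa\in\R$ for infeasible scenarios and a smooth mapping $h\colon\R^n\times\R^m\to\R^q$. If \eqref{prog} is feasible, let $S_t(x)$ be its set of minimizers and put $\ph_t(x):=Q_t(x)$ and $\Phi_t(x):=h(x,S_t(x))$. Otherwise put $\ph_t(x):=\kappa$ and $\Phi_t(x):=\{0\}$.

\begin{theorem}[\bf smoothness without constraint qualifications]\label{constr}
Let the density $\rho$ of $t$ be a Schwartz function. Then the following hold on all of $\R^n$.

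{\bf(i)} The probability of feasibility $\mu\{Q_t(x)<\infty\}$ is of class $C^{k,1}$ in $x$, and the distribution function $\mu\{Q_t(x)\le\alpha\}$ is of class $C^{k,1}$ in $(x,\alpha)$.

{\bf(ii)} The expected recourse function $\E_\ph$ is of class $C^{k,1}$.

{\bf(iii)} The mapping $\E_\Phi$ is single-valued and of class $C^{k-1,1}$.
\end{theorem}

\begin{proof}
We have $Q_t(x)>\alpha$ if and only if the system in Proposition~\ref{feas}, with $G_0-\alpha$ in place of $G_0$, has no solution. Treating $\alpha$ as an extra coordinate of $x$ gives the second claim in (i). Absorbing $\alpha$ into $c_0$ instead gives, for any closed ball $X$,
\begin{equation}\label{level}
\Big\|\int_{\{Q_t(\cdot)>\alpha\}}\sigma\,dt\Big\|_{C^{k,1}(X)}\le C\|\sigma\|_{(k)}\quad\text{uniformly in }\alpha\in\R.
\end{equation}
Letting $\alpha\to\infty$ proves the first claim in (i).

For (ii), let $\sigma$ have compact support, and let $|G_0|\le\ell$ on $X\times\supp\sigma\times Y$. For $x\in X$ and $t\in\supp\sigma$ we have
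\[
\ph_t(x)=-\ell+\int_{-\ell}^{\ell}\mathbf 1_{\{Q_t(x)>\alpha\}}\,d\alpha+(\kappa-\ell)\,\mathbf 1_{\{Q_t(x)>\ell\}}.
\]
By \eqref{level}, the $C^{k,1}(X)$ norm of $\int\ph_t\,\sigma\,dt$ is at most $C(1+\ell)\|\sigma\|_{(k)}$. Decompose $\rho$ as in the proof of Corollary~\ref{poly}. For the term with index $z$ we can take $\ell\le C(1+\|z\|)$, and the resulting bounds are summable.

For (iii), fix $x$ and $t_1,\ldots,t_r$ such that \eqref{prog} is feasible. Then $Q_t(x)$ is concave in $t_0$, and $\phi(y)$ is a supergradient for every minimizer $y$. Since $\phi$ is injective, the minimizer is unique for a.e.\ $t_0$. Thus $\Phi_t(x)$ is a singleton for a.e.\ $t$. We may now assume that $h$ is scalar. Replace $g_0$ by $g_0+\ve h$, which does not affect feasibility. When the minimizer is unique, the derivative of the optimal value in $\ve$ at $0$ is $h(x,S_t(x))$. The difference quotients are bounded by $\max_Y|h(x,\cdot)|$. So $\E_\Phi(x)$ is the derivative at $\ve=0$ of the expected recourse function of the modified problem. That function is of class $C^{k,1}$ in $(x,\ve)$ by (ii), which proves (iii).
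\end{proof}

\section{Concluding Remarks}\label{s7}

Finitely many random coefficients make the expected value and the expected solution of a nonconvex program differentiable to any prescribed order, with bounds that do not depend on the geometry of the set of alternatives. For a fixed feasible set, polynomial noise of degree $k$ gives exactly the class $C^{k,1}$. Under ${\rm IQC}_2$, the integrals of pointwise coderivatives and Hessians become exact Leibniz rules once the surface terms in \eqref{first} and \eqref{second} are added.

Three questions are not settled here. With moving constraints, the least degree that guarantees the class $C^{k,1}$ lies between $k$ and $2k-1$, by Proposition~\ref{sharp} and Theorem~\ref{constr}; we do not know it for $k\ge2$. In that setting we also have no explicit counterpart of \eqref{second}. Finally, ${\rm IQC}_k$ requires at least $\binom{m+k}{k}-1$ random parameters when $y\in\R^m$, and it would be useful to know whether a number linear in $km$ can suffice.

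\end{document}
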